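# Sizing Asynchronous Channels via Traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-multiparty compatibility ($k$-MC) of Lange and Yoshida verifies communicating automata for a given channel bound $k$. This paper studies how to find such a bound, or to show that none exists. We call a system *$k$-robust* if it is compatible whenever each channel offers at least $k$ slots, however the room beyond $k$ varies over time. Robustness coincides with $k$-MC for directed session automata and implies safety for arbitrary automata. We show that a system is robust for some $k$ exactly when it has no *trap*, a finite blocking pattern that is reachable with its blocked queues arbitrarily long. As a consequence, all minimal robust capacities are computable for systems of bounded tree-width and for input-bounded systems, with races, mixed states and nondeterminism allowed. The least robust bound, if there is one, is at most doubly exponential in the tree-width and the size of the system, and doubly exponential bounds occur. In contrast, when channels have exactly $k$ slots and receptions may race, the existence of $k$ such that a system is $k$-MC is undecidable, even for safe session automata of constant path-width.

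## 1 Introduction

Communicating automata [5] describe a protocol as a set of finite-state participants that exchange messages over FIFO channels. The channels of the model are unbounded. Those of an implementation are not, and a sender that finds a channel full must wait. Lange and Yoshida [12] connect the two settings through *$k$-multiparty compatibility* ($k$-MC), a condition checked with at most $k$ messages per channel. For session automata whose choices are independent of the bound, $k$-MC implies safety with unbounded channels.

One still has to find $k$. The procedure of [12] tries $k=1,2,\dots$ up to a limit set by the user, and a failure does not tell whether the limit was too low or no bound exists. The existence of a bound is undecidable in general, and heuristics for optimal bounds are left as future work in [12]. If receptions may race, a success is not conclusive either: the system of [12, Example 3] is $1$-MC but fails with two slots.

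**Example 1.** The following system is taken from the appendix of [12]. Each participant uploads a file of any length and then downloads the other's file:
$$\mathsf p:\ (\mathsf{pq}!a)^*\ \mathsf{pq}!b\ (\mathsf{qp}?x)^*\ \mathsf{qp}?y\qquad\qquad \mathsf q:\ (\mathsf{qp}!x)^*\ \mathsf{qp}!y\ (\mathsf{pq}?a)^*\ \mathsf{pq}?b$$
The system is safe with unbounded channels, but it fails the $k$-MC check for every $k$. All these failures have one cause: both participants can be uploading while both channels are long.

We show that a finite explanation of this kind exists whenever no bound suffices. The result holds for arbitrary communicating automata, provided that a bound is read as a *guarantee*: the runtime always offers $k$ slots and may at times offer more. We call a system that is compatible under this reading *$k$-robust*. For directed session automata, this is exactly $k$-MC (Theorem 1). Our results are as follows.

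1. A system is robust for some bound if and only if it has no *trap* (Theorem 2). This reduces the computation of all minimal robust capacities, one number per channel, to reachability and unboundedness queries (Theorem 3).
2. These queries are decidable for input-bounded systems and for systems of bounded tree-width (Theorems 4 and 5). For directed session automata in these classes, one can therefore decide whether $k$-MC holds for some $k$, and compute the least such $k$.
3. At bounded tree-width, the search for a robust bound can stop at a doubly exponential threshold, and a doubly exponential one is needed (Theorems 5 and 6). The threshold is polynomial when the path-width and the number of participants are fixed.
4. For automata with races, these results do not carry over to channels of *exactly* $k$ slots. Whether $k$-MC holds for some $k$, and whether it holds for all $k$, are undecidable for safe session automata of constant path-width (Theorem 7).

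The existence of a bound has the form "there is $k$ such that every execution has a continuation". Decision procedures for properties of single executions do not answer such a question, as the last result shows.

**Synopsis.** § 2 fixes the model. § 3 defines robustness and characterises it by traps. § 4 derives the decidability results and the thresholds, and § 5 treats exact bounds. § 6 discusses related work and § 7 concludes. Full proofs are in Appendices A–C.

## 2 Communicating Automata and Capacities

Fix a finite set $\mathcal P$ of participants, a finite alphabet $\Sigma$, and a set $\mathcal C\subseteq\{\mathsf{pq}\mid \mathsf p\neq\mathsf q\}$ of $d\ge1$ channels. The actions of $\mathsf p$ are the sends $\mathsf{pq}!a$ and the receives $\mathsf{qp}?a$.

**Definition 1 (System).** A *system* $S$ assigns to each participant a finite automaton over its actions. A *configuration* consists of a *control state* $(q_{\mathsf p})_{\mathsf p\in\mathcal P}$ and a word $w_c\in\Sigma^*$ for each channel $c$. A *step* fires one transition: a send appends its message to its channel, and a receive removes its message from the head of its channel. An *execution* is a finite sequence of steps.

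The initial configuration $s_0$ has empty channels, and $\mathit{RS}(S)$ is the set of configurations reachable from it. The size $|S|$ counts participants, channels, letters, states and transitions.

A state is *final* if no transition leaves it. Any other state is *sending*, *receiving* or *mixed*, according to the transitions that leave it. *Communicating session automata* (CSA) are deterministic and have no mixed states. They are *send directed* if each sending state uses a single channel, and *directed* if each non-final state does. We make none of these assumptions unless stated.

**Definition 2 (Capacity).** A *capacity* is a map $\kappa:\mathcal C\to\mathbb N_{>0}\cup\{\infty\}$. It is *finite* if it omits $\infty$, and a number $k$ stands for the constant capacity. A step is *$\kappa$-guarded* if it is a receive, or a send on a channel $c$ that holds fewer than $\kappa(c)$ messages. The set $\mathit{RS}_\kappa(S)$ contains the configurations reachable from $s_0$ by $\kappa$-guarded steps.

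Guarded steps are also defined from configurations that exceed $\kappa$. An overfull channel can be read but not written.

**Definition 3 (Obligation).** An *obligation* is a pair $(A,G)$ of disjoint sets of actions. The following obligations are *pending* at a configuration.

- **(ER)** For each non-empty channel $c$: $G$ contains the receives on $c$, and $A$ all other actions.
- **(PG)** For each $\mathsf p$ in a non-final state: $G$ contains the actions of $\mathsf p$, and $A$ those of the other participants.
- **(EX)** For each $\mathsf p$ in a sending state and each action $\ell$ leaving that state: $G=\{\ell\}$, and $A$ contains the actions of the other participants.

A configuration *meets* $(A,G)$ *under* $\kappa$ if some $\kappa$-guarded execution from it is labelled by a word in $A^*G$.

A pending obligation $(A,G)$ stays pending after any step labelled in $A$.

## 3 Robust Compatibility

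### 3.1 Compatibility and Robustness

**Definition 4.** $S$ is *$\kappa$-MC* if every configuration in $\mathit{RS}_\kappa(S)$ meets its pending obligations under $\kappa$. It is *$\kappa$-robust* if every configuration in $\mathit{RS}(S)$ does. It is *safe* if it is $\infty$-MC.

For CSA and constant capacities, $k$-MC and safety are the notions of [12]. Indeed, (ER), (PG) and (EX) express eventual reception, progress and $k$-exhaustivity, and (EX) subsumes (PG) at sending states.

If $S$ is $\kappa$-robust and $\kappa\le\kappa'$, then $S$ is $\kappa'$-robust and $\kappa'$-MC. In particular, it is safe. Robustness says precisely that $S$ is compatible under every runtime whose capacities vary over time but never fall below $\kappa$. The worst such runtime buffers everything until some moment, and offers only $\kappa$ from then on.

We recall the two independence conditions of [12]. $S$ is *IBI* if no participant has two enabled receive actions at a configuration in $\mathit{RS}(S)$. It is *$\kappa$-OBI* if, at each configuration in $\mathit{RS}_\kappa(S)$, the sends available to a participant are either all $\kappa$-guarded or none of them is. Send directed CSA are $\kappa$-OBI for all $\kappa$, and directed CSA are also IBI.

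**Theorem 1.** *A system of CSA that is $\kappa$-OBI and IBI is $\kappa$-MC if and only if it is $\kappa$-robust.*

**Example 2.** In Example 1, let $\mathsf p$ interleave its upload and its download freely. The new system is $1$-robust: $\mathsf p$ can always empty $\mathsf{qp}$, so $\mathsf q$ can finish uploading and then empty $\mathsf{pq}$. The system keeps all the executions of Example 1, so it is not existentially $k$-bounded for any $k$. Thus robustness also covers systems outside the existentially bounded ones.

### 3.2 Traps

Fix a capacity $\kappa$, and write $\kappa[k]$ for the result of replacing each $\infty$ in $\kappa$ by $k$. We ask whether $S$ is $\kappa[k]$-robust for some $k\in\mathbb N_{>0}$. Taking $\kappa=\infty$ asks for a uniform bound.

**Definition 5 (View).** Let $F$ be a set of channels that are non-empty in a configuration $s$. The *$F$-view* of $s$ consists of $F$, the control state, the first message of each channel in $F$, and the whole content of each channel outside $F$. Its *size* is the greatest length of a channel outside $F$, or $0$ if there is none.

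A view is *$N$-reachable* if it is the $F$-view of a configuration in $\mathit{RS}(S)$ where each channel of $F$ holds at least $N$ messages. It is *reachable* if it is $1$-reachable, and *inflatable* if it is $N$-reachable for all $N$.

**Definition 6 (Trap).** Let $(A,G)$ be pending at a configuration $s$ with $F$-view $v$. An *escape* is a $\kappa$-guarded execution $\phi\cdot\ell$ from $s$ such that:

1. $\phi\in A^*$ contains no action on a channel of $F$;
2. $\ell$ is not a send on a channel of $F$;
3. either $\ell\in G$, or $\ell\in A$ and $\ell$ is a receive on a channel of $F$.

The pending obligations and their escapes depend only on $v$. A *$\kappa$-trap* is an inflatable view with a pending obligation that has no escape.

In Example 1, the initial control state with $F=\{\mathsf{pq},\mathsf{qp}\}$ and first messages $a$ and $x$ is a trap. In general, the participants of a trap may keep communicating for ever outside $F$.

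**Definition 7 (Modulus).** A function $f:\mathbb N\to\mathbb N_{>0}$ is a *$\kappa$-modulus* for $S$ if, for every $j$ and every reachable view $v$ of size at most $j$:

- **(M1)** each obligation pending at $v$ that has an escape has one of length at most $f(j)$;
- **(M2)** if $v$ is $f(j)$-reachable, then it is inflatable.

Every system has a $\kappa$-modulus, since there are finitely many views of each size.

**Theorem 2.** *Let $S$ be any system and $f$ a $\kappa$-modulus for it. Put $j_0=0$, $j_{i+1}=j_i+f(j_i)$ and $k^*=j_{d+1}$. The following are equivalent.*

1. *$S$ is $\kappa[k]$-robust for some $k$.*
2. *$S$ is $\kappa[k^*]$-robust.*
3. *$S$ has no $\kappa$-trap.*
4. *$S$ has no $\kappa$-trap of size at most $j_d$.*

The proof takes a failing configuration whose longest queues are as short as possible, and finds a large gap among its queue lengths. An escape would either meet the obligation or shorten a queue above the gap while keeping the other queues small. Both are impossible.

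**Theorem 3.** *Consider a class of systems for which the following are decidable:*

- **(R)** *whether a given view is $N$-reachable, for a given $N$;*
- **(U)** *whether a given view is inflatable;*
- **(E)** *whether an obligation pending at a given reachable view has an escape, for a given $\kappa$.*

*For $S$ in this class, one can compute the finite set of minimal finite capacities $\kappa$ such that $S$ is $\kappa$-robust. In particular, one can decide whether $S$ is $k$-robust for some $k$, and compute the least such $k$.*

We call these the *minimal robust capacities* of $S$. A finite capacity makes $S$ robust exactly when it lies above one of them.

*Remark 1.* The proofs of Theorems 2 and 3 do not use that a channel has one sender and one receiver. They apply unchanged to mailboxes and shared FIFO channels.

## 4 Input-Bounded and Bounded Tree-Width Automata

### 4.1 Input-Bounded Systems

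A system is *input-bounded* [4] if each channel is given with non-empty words $u_1,\dots,u_m$ such that, in every execution from $s_0$, the word sent on that channel is a prefix of a word in $u_1^*\cdots u_m^*$. This covers Examples 1 and 2, flat systems, and systems in which each channel carries one kind of message.

**Theorem 4.** *The minimal robust capacities of an input-bounded system are computable.*

### 4.2 Systems of Bounded Tree-Width

The *chart* of an execution is the directed graph whose vertices, called *events*, are its steps. Edges join consecutive events of a participant, and each send to its matching receive. A system has *tree-width* (resp. *path-width*) at most $\tau$ if the charts of all its executions from $s_0$ do, as undirected graphs. Bounded tree-width underlies many decidable classes, including existentially bounded systems, forest topologies and context-bounded systems [15, 1, 3].

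**Theorem 5.** *Let $S$ have tree-width at most $\tau$.*

1. *The minimal robust capacities of $S$ are computable from $S$ and $\tau$.*
2. *If $S$ is $k$-robust for some $k$, then it is so for some $k\le 2^{2^{\mathrm{poly}(|S|,\tau)}}$.*
3. *If $S$ has path-width at most $\tau$, and $\tau$ and $|\mathcal P|$ are fixed, then the bound in (2) can be taken polynomial in $|S|$.*

By Theorem 1, these results apply to $k$-MC itself.

**Corollary 1.** *For send directed IBI systems of CSA, and in particular for directed ones, Theorems 4 and 5 hold with $\kappa$-MC in place of $\kappa$-robustness.*

The double exponential cannot be avoided, even without races or internal choices.

**Theorem 6.** *For each $n\ge1$, there is a system of directed CSA, of size $O(n)$ and tree-width $O(n^2)$, that is $k$-MC for some $k$ but for no $k<2^{2^{n-1}-1}$.*

## 5 Exact Bounds and Back-Pressure

A channel of exactly $k$ slots carries information backwards. Suppose that a source sends each of its messages first to $\mathsf r$ and then to $\mathsf m$, and that it has already sent $k$ of them. It can now send its $i$-th further message to $\mathsf m$ only after $\mathsf r$ has read $i$ messages. With two such sources, $\mathsf r$ can pass a bit to $\mathsf m$ by choosing which source to read, and $\mathsf m$ learns the bit from a race. This dependency is not an edge of the chart, so it does not contribute to tree-width. It suffices to simulate a queue machine.

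A *queue machine* $M$ is a deterministic finite program with one queue of bits, initially empty. Each state enqueues a bit, dequeues a bit and branches on it, or halts. The run also stops at a dequeue from the empty queue. Some states are *marked*.

**Theorem 7.** *There is a constant $\tau_0$ such that, from any queue machine $M$, one can construct a system $S_M$ of nine send directed CSA with the following properties.*

1. *Its graph of channels has no directed cycle, and its path-width is at most $\tau_0$.*
2. *It is safe.*
3. *For each $k\ge1$, it fails to be $k$-MC if and only if $M$ performs at least $k$ steps and is in a marked state after the $k$-th.*

*Hence, for safe send directed CSA of path-width at most $\tau_0$, it is undecidable whether $k$-MC holds for some $k$, and whether it holds for all $k$.*

Thus the IBI hypothesis cannot be dropped from the tree-width part of Corollary 1.

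## 6 Related Work

**Bounds for communicating automata.** Lange and Yoshida [12] decide $k$-MC for a given $k$, and Suresh and Yoshida [21] extend this to unreliable channels. Genest, Kuske and Muscholl [9] show that the existence of an existential bound is undecidable. The closest positive result is due to Di Giusto, Laversa and Lozes [8], who compute the least $k$ for which a mailbox system is $k$-synchronisable. Lohrey and Muscholl [14] study bounds for message sequence charts and their graphs. The bounds of [8, 9, 14] concern the rescheduling of each execution, whereas compatibility also quantifies over its continuations. Example 2 separates the two notions.

Our proof of Theorem 1 adapts the rescheduling argument behind [12, Theorem 1]. We do not use the characterisation by weak bisimilarity in [12, Theorem 3], whose second part fails as stated. To see this, let $\mathsf p$ repeatedly send $a$ or $b$, and let $\mathsf q$ accept both. The system is directed and $1$-MC. With two slots, silent steps can fix the next two receptions of $\mathsf q$, which is impossible with one slot.

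**Buffers in message-passing programs.** Robustness follows the MPI convention that a program must not depend on optional buffering. Siegel [19] model checks programs with races under that convention. Brodsky, Pedersen and Wagner [6] study buffer allocation for finite, static communication patterns. Manohar and Martin [16] give conditions under which extra buffering preserves behaviour. Stuijk, Geilen and Basten [20] compute buffer trade-offs for synchronous dataflow, which has no choice.

**Techniques.** Separating short queues from long ones is in the spirit of Rackoff [18], and Theorem 3 is an analogue of Hack's reduction of Petri net liveness to reachability [11]. Those arguments use monotonicity in the marking, which FIFO systems lack. Query (U) is a simultaneous unboundedness problem [23]. Theorem 4 uses the counter simulation of Bollig, Finkel and Suresh [4]. The substitution argument in Lemma 2 is standard for graphs of bounded width [7], and the encoding of capacities by backward edges appears in [14]. Theorem 6 uses repeated squaring, as in Lipton's construction [13], arranged like a van Emde Boas tree layout.

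## 7 Conclusions

Traps characterise the systems for which no guaranteed amount of buffering suffices. They make all optimal guarantees computable for input-bounded systems and for systems of bounded tree-width. For directed session automata in these classes, this solves the problem of choosing $k$ in $k$-MC. With races and bounded tree-width, the existence of a guaranteed bound is decidable, while the existence of an exact bound is not.

We have not implemented the procedures, and we leave their optimal running time open. It would also be useful to know whether Theorem 5(3) holds with tree-width in place of path-width.

## References

1. C. Aiswarya, P. Gastin, K. Narayan Kumar. Verifying communicating multi-pushdown systems via split-width. ATVA 2014.
2. D. Bienstock. On embedding graphs in trees. J. Combin. Theory B 49, 1990.
3. B. Bollig, C. Di Giusto, A. Finkel, L. Laversa, É. Lozes, A. Suresh. A unifying framework for deciding synchronizability. CONCUR 2021.
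4. B. Bollig, A. Finkel, A. Suresh. Bounded reachability problems are decidable in FIFO machines. CONCUR 2020. arXiv:2105.06723.
5. D. Brand, P. Zafiropulo. On communicating finite-state machines. J. ACM 30, 1983.
6. A. Brodsky, J. B. Pedersen, A. Wagner. On the complexity of buffer allocation in message passing systems. arXiv:cs/0301035.
7. B. Courcelle. The monadic second-order logic of graphs I. Inf. Comput. 85, 1990.
8. C. Di Giusto, L. Laversa, É. Lozes. Guessing the buffer bound for k-synchronizability. arXiv:2104.14408.
9. B. Genest, D. Kuske, A. Muscholl. On communicating automata with bounded channels. Fundam. Inform. 80, 2007.
10. P. Habermehl, R. Meyer, H. Wimmel. The downward-closure of Petri net languages. ICALP 2010.
11. M. Hack. The recursive equivalence of the reachability problem and the liveness problem for Petri nets and vector addition systems. SWAT 1974.
12. J. Lange, N. Yoshida. Verifying asynchronous interactions via communicating session automata. CAV 2019. arXiv:1901.09606.
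13. R. Lipton. The reachability problem requires exponential space. Technical report, Yale University, 1976.
14. M. Lohrey, A. Muscholl. Bounded MSC communication. Inf. Comput. 189, 2004.
15. P. Madhusudan, G. Parlato. The tree width of auxiliary storage. POPL 2011.
16. R. Manohar, A. J. Martin. Slack elasticity in concurrent computing. MPC 1998.
17. E. W. Mayr. An algorithm for the general Petri net reachability problem. SIAM J. Comput. 13, 1984.
18. C. Rackoff. The covering and boundedness problems for vector addition systems. Theor. Comput. Sci. 6, 1978.
19. S. F. Siegel. Efficient verification of halting properties for MPI programs with wildcard receives. VMCAI 2005.
20. S. Stuijk, M. Geilen, T. Basten. Exploring trade-offs in buffer requirements and throughput constraints for synchronous dataflow graphs. DAC 2006.
21. A. Suresh, N. Yoshida. Unreliability in practical subclasses of communicating systems. FSTTCS 2025.
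22. R. Valk, M. Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. Acta Inform. 21, 1985.
23. G. Zetzsche. An approach to computing downward closures. ICALP 2015.

## A Proofs for Section 3 (Robustness and Traps)

### A.1 Session Automata

Write $\pi_{\mathsf p}(\alpha)$ for the sequence of actions of $\mathsf p$ in $\alpha$. Two executions $\alpha,\gamma$ from $s_0$ are *consistent* if, for each $\mathsf p$, one of $\pi_{\mathsf p}(\alpha)$ and $\pi_{\mathsf p}(\gamma)$ is a prefix of the other. The *residual* $\gamma\setminus\alpha$ is obtained from $\gamma$ by deleting, for each $\mathsf p$, the first $|\pi_{\mathsf p}(\alpha)|$ actions of $\mathsf p$, or all of them if there are fewer.

**Lemma 1.** *Let $S$ be deterministic and let $\alpha,\gamma$ be consistent. Then $\gamma\setminus\alpha$ can be executed after $\alpha$. It is $\kappa$-guarded if $\gamma$ is.*

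*Proof.* Consider an action $e$ of $\mathsf p$ in $\gamma\setminus\alpha$, and let $\gamma'$ be the part of $\gamma$ before it. When the turn of $e$ comes, each participant $\mathsf r$ has performed the longer of $\pi_{\mathsf r}(\alpha)$ and $\pi_{\mathsf r}(\gamma')$. For $\mathsf p$, this is $\pi_{\mathsf p}(\gamma')$. So $\mathsf p$ has done exactly what it did in $\gamma'$, and the others have done at least as much. If $e$ is a receive, its message is at the head of its channel. If $e$ is a send, its channel is no longer than after $\gamma'$. ∎

**Proof of Theorem 1.** Robustness implies $\kappa$-MC by definition. Assume that $S$ is $\kappa$-MC. We first prove the following claim.

*For every execution $\alpha$ from $s_0$, there is a $\kappa$-guarded execution $\gamma$ from $s_0$, consistent with $\alpha$, such that $\alpha\setminus\gamma$ is empty.*

Choose a $\kappa$-guarded $\gamma$, consistent with $\alpha$, that minimises the length of $\alpha\setminus\gamma$. Suppose that $\alpha\setminus\gamma$ starts with an action $e$ of $\mathsf p$. By Lemma 1, $e$ is enabled after $\gamma$. If $e$ is a receive, then $\gamma e$ contradicts minimality. So $e$ is a send, and (EX) gives a $\kappa$-guarded continuation $\phi e$ of $\gamma$ with no action of $\mathsf p$ in $\phi$.

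By minimality, $\gamma\phi e$ is not consistent with $\alpha$. Let $\gamma'e'$ be its shortest inconsistent prefix, where $e'$ is an action of $\mathsf r$. The first action $e''$ of $\mathsf r$ in $\alpha\setminus\gamma'$ exists and differs from $e'$. Both actions leave the same state, so there are two cases.

- If both are sends, then $\gamma'e''$ is $\kappa$-guarded by $\kappa$-OBI. This contradicts minimality.
- If both are receives, execute $\alpha\setminus\gamma'$ after $\gamma'$ and stop just before $e''$. Since $\mathsf r$ has not moved, $e'$ is still enabled. This contradicts IBI.

This proves the claim. Now let $\alpha$ lead to $s$, and let $(A,G)$ be pending at $s$.

For an (EX) obligation with $G=\{\ell\}$, apply the claim to $\alpha\ell$. Then $\gamma\setminus\alpha$ is $\kappa$-guarded from $s$, and $\ell$ is the first action of its participant in it.

For (ER) and (PG), every action lies in $A\cup G$. Apply the claim to $\alpha$. The $\kappa$-guarded execution $\gamma\setminus\alpha$ leads from $s$ to the last configuration of $\gamma$, which is in $\mathit{RS}_\kappa(S)$. Either this execution contains an action of $G$, or the obligation is still pending at its end and is met there. ∎

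### A.2 Traps

**Proof of Theorem 2.** The implications (2)⇒(1) and (3)⇒(4) are immediate.

**(1)⇒(3).** Let $v$ be a $\kappa$-trap, with channel set $F$ and obligation $(A,G)$, and let $k$ be given. Choose a reachable configuration $s$ with view $v$ in which each $c\in F$ holds at least $\kappa[k](c)$ messages. Suppose that a $\kappa[k]$-guarded execution in $A^*G$ starts from $s$. Cut it just after its first action on a channel of $F$, if there is one. That action is a receive, because these channels are full. The resulting execution is an escape, a contradiction. So $S$ is not $\kappa[k]$-robust.

**(4)⇒(2).** Suppose that $S$ is not $\kappa[k^*]$-robust. Fix an obligation $(A,G)$ that witnesses this. Call a configuration *bad* if it is reachable and $(A,G)$ is pending at it but not met under $\kappa[k^*]$. A $\kappa[k^*]$-guarded step labelled in $A$ leads from a bad configuration to a bad configuration.

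The *profile* of a configuration lists its $d$ channel lengths in non-increasing order. The lexicographic order on $\mathbb N^d$ is a well-order, so we can choose a bad $s$ with the least profile. One of the $d+1$ intervals $(j_i,j_{i+1}]$, for $0\le i\le d$, contains no channel length of $s$. Fix such an $i$. Let $F$ be the set of channels longer than $j_{i+1}$ in $s$, and let $v$ be the $F$-view of $s$. Then $v$ has size at most $j_i\le j_d$. It is $f(j_i)$-reachable, hence inflatable by (M2).

Suppose that $(A,G)$ has an escape from $v$. By (M1), it has an escape $\phi\ell$ of length at most $f(j_i)$, which we execute from $s$. Nothing is sent on $F$, and the other channels never exceed $j_i+f(j_i)=j_{i+1}\le k^*$. So this execution is $\kappa[k^*]$-guarded. Since $s$ is bad, $\ell\notin G$. Hence $\ell\in A$ is a receive on $F$, and the execution ends in a bad configuration $t$.

In $t$, the channels of $F$ have length at least $j_{i+1}$, and the others have length at most $j_{i+1}$. So, for both $s$ and $t$, the first $|F|$ entries of the profile are the lengths of the channels of $F$. One of these has decreased and the others are unchanged. Thus $t$ has a smaller profile than $s$, a contradiction. Therefore $v$ is a $\kappa$-trap of size at most $j_d$. ∎

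**Proof of Theorem 3.** Given $\kappa$, a $\kappa$-modulus is computable. For each $j$, list the reachable views of size at most $j$ using (R). For each of their obligations that has an escape according to (E), find one by exhaustive search. For each view that is not inflatable according to (U), use (R) to find an $N$ for which it is not $N$-reachable. Let $f(j)$ exceed all these lengths and numbers.

Condition (4) of Theorem 2 is then decidable using (U) and (E). So we can decide whether $S$ is $\kappa[k]$-robust for some $k$.

We now use the theorem of Valk and Jantzen [22]: if $U\subseteq\mathbb N^d$ is upward closed, and one can decide for each $x\in(\mathbb N\cup\{\infty\})^d$ whether some element of $U$ lies below $x$, then the finite set of minimal elements of $U$ is computable. Let $U$ be the set of finite capacities that make $S$ robust. It is upward closed, and it has an element below $\kappa$ exactly when it contains some $\kappa[k]$.

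Finally, the least uniform bound is the least value of $\max_c\kappa(c)$ over the minimal elements $\kappa$ of $U$. ∎

## B Proofs for Section 4 (Decidable Classes)

### B.1 Input-Bounded Systems

We use two results on languages accepted by vector addition systems with states (VASS), where a run accepts in a final state with all counters zero. Their emptiness is decidable [17], and their closure under taking scattered subwords is an effectively computable regular language [10]. These languages are also effectively closed under homomorphisms and under intersection with regular languages.

**Proof of Theorem 4.** For each channel $c$, tag every letter of $u_1,\dots,u_m$ with its position, so that all these letters become distinct. We build a VASS with one counter $x_{c,i}$ for each word $u_i$ of each channel $c$.

Its finite control simulates the automata of $S$ and guesses the tags. It checks that the tagged words sent and received on each channel are both prefixes of words in $u_1^*\cdots u_m^*$. Sending a letter of $u_i$ increments $x_{c,i}$, and receiving one decrements it. At some point the VASS stops the simulation and outputs the control state. It then continues to receive under the same rules, one channel after another, and outputs the untagged letters with separators between channels. It accepts with all counters zero.

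A tagged prefix is determined by its number of letters from each $u_i$. So, in an accepting run, the words sent and received on each channel are equal. Since the counters stay non-negative, receives never outnumber sends, and the simulated run obeys the FIFO semantics. Conversely, every execution of $S$ can be simulated. Hence the VASS accepts exactly the encodings of $\mathit{RS}(S)$.

Query (R) asks whether this language meets a regular language.

For (U), restrict the language to the configurations with the given view. Map each message in the $i$-th channel of $F$ to a letter $a_i$, and erase everything else. The view is inflatable exactly when the subword closure of the result is $a_1^*\cdots a_{|F|}^*$.

For (E), search for an execution that reaches the view, and make the VASS start by following it. Finite control can check that the rest of the simulated run is an escape, because guarded steps keep the channels of finite capacity bounded. So (E) reduces to emptiness, and Theorem 3 applies. ∎

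### B.2 Pumping Charts

Consider an execution from any configuration $s$. A receive is *initial* if it consumes a message present in $s$. A send is *unmatched* if its message is not received. The *line* of a participant is its sequence of events.

A *carving* of a graph is a rooted binary tree whose leaves are the vertices. We identify a node with the set of vertices below it. The *width* is the largest number of edges with exactly one end in a node. A carving is *linear* if each inner node has a leaf child.

We use the following standard facts (cf. [2]). A graph of maximum degree $3$ and tree-width $\tau$ has a carving of width at most $3(\tau+1)$, obtained by attaching each vertex to the highest bag that contains it. With path-width $\tau$, this carving can be taken linear. Conversely, a carving of width $\lambda$ gives tree-width $O(\lambda)$, and a linear one gives path-width $O(\lambda)$.

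**Lemma 2 (Pumping).** *From $S$ and $\lambda$ one can compute a number $T\le2^{\mathrm{poly}(|S|,\lambda)}$, polynomial in $|S|$ for fixed $\lambda$ and $|\mathcal P|$, with the following property.*

*Let $\rho$ be an execution from $s$ whose chart has a carving of width at most $\lambda$. Put $\nu=\lambda+|\mathcal P|$ and $\beta(m)=B(m+1)^{2\nu+1}$, where $B=4^T$ in general and $B=2T$ if the carving is linear. Let $Z$ be a set of at most $m$ events that contains all initial receives, and let $Y$ be a set of more than $\beta(m)$ events.*

*Then there are a set $D$ of events that meets $Y$ and avoids $Z$, and executions $\rho^-$ and $\rho^+$ from $s$. These consist of the events of $\rho$, possibly reordered, with those of $D$ respectively deleted and doubled. In both executions:*

1. *the final control state is that of $\rho$;*
2. *an event, or its copy, is an initial receive or an unmatched send exactly when it is one in $\rho$;*
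3. *each participant performs its events of $Z$ in the same order as in $\rho$;*
4. *the first unmatched send of each channel is the same as in $\rho$.*

*Moreover, the chart of $\rho^-$ has a carving of width at most $\lambda$, which is linear if the given one is.*

*Proof.* **Types.** A node $X$ cuts each line into *pieces* that lie alternately outside and inside $X$. Number them $0,1,2,\dots$, with the odd pieces inside $X$. The first and last pieces are outside, and only they may be empty. There are at most $\nu$ odd pieces in all.

The *address* of a message is the pair $(i,j)$ of the numbers of the pieces that contain its send and its receive. We take $i=-\infty$ if the message is present in $s$, and $j=+\infty$ if it is not received. Along a channel, both coordinates are non-decreasing, so the addresses used form a chain. An address is *crossing* if one coordinate is odd and the other is even.

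The *ports* of $X$ are the first and last events of its odd pieces, and the ends in $X$ of the messages at crossing addresses. We name a port by its piece and side, or by its channel, its address and its rank at that address. The *type* of $X$ records:

- **(a)** the number of pieces of each line, and the local states between consecutive pieces;
- **(b)** the addresses used on each channel, and the word of messages at each crossing address;
- **(c)** the ordered pairs of ports joined by a directed path within $X$;
- **(d)** the set $Z\cap X$, and the piece number of each of its events.

Items (a)–(c) consist of at most $2\nu$ states, at most $\lambda$ letters, and a number of bits polynomial in $\lambda$ and $|\mathcal P|$. Let $T$ bound the number of their values. Item (d) selects an interval of the events of $Z$ for each odd piece, so it has at most $(m+1)^{2\nu}$ values.

**Substitution.** Let $X_1$ and $X_2$ have the same type. Form new lines by alternating the even pieces of $X_1$ with copies of the odd pieces of $X_2$. By (a), each new line is a path of its automaton, with the same first and last states as before. By (d), each event of $Z$ occurs once, and these events keep their order on each line.

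Give each event the address it had in the piece it came from. On each channel, the sends and the receives are then both sorted along the same chain of addresses. At each finite address, they spell the same word. This follows from (b) if the address is crossing, and otherwise holds because both pieces come from the same node. The initial receives come first and spell the same prefix of $w_c$ as before, which is all of $w_c$ if any finite address is used. The sends at addresses $(i,+\infty)$ come last. Hence the new lines are correctly matched in FIFO order.

The new chart is acyclic. A cycle could not lie entirely outside $X_1$ or entirely within the copy of $X_2$. By (c), each of its maximal paths within the copy could be replaced by a path within $X_1$. This would give a cycle in the chart of $\rho$.

Any linearisation of the new chart is therefore an execution from $s$ that satisfies (1)–(3). For (4), note that with respect to either node, the first unmatched send of a channel is the first send at the least address $(i,+\infty)$ with $i$ finite. This address is the same for both nodes by (b).

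**Counting.** Call a node a *fork* if both its children meet $Y$. The forks are the inner nodes of a binary tree whose leaves are the elements of $Y$. Suppose that no two nested forks have the same type.

The forks that meet $Z$ lie on at most $m$ branches, so there are at most $g=mT(m+1)^{2\nu}$ of them. Removing them leaves at most $g+1$ subtrees. In these, item (d) is empty, so their height is at most $T$. Thus $|Y|\le(g+1)2^T\le 4^T(m+1)^{2\nu+1}$. If the carving is linear, all forks are nested, and $|Y|\le T(m+1)^{2\nu}+1$. Either way $|Y|\le\beta(m)$, a contradiction.

So there are forks $X'\subsetneq X$ of the same type. The set $D=X\setminus X'$ meets $Y$ because $X$ is a fork, and it avoids $Z$ by (d). Substituting $X'$ for $X$ gives $\rho^-$, and substituting $X$ for $X'$ gives $\rho^+$.

To obtain a carving for $\rho^-$, replace the subtree at $X$ by the subtree at $X'$. Each remaining node contains $X$, is disjoint from $X$, or lies within $X'$, and none gains a boundary edge. Linearity is preserved. ∎

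The proof also applies when several channels have the same sender and receiver.

### B.3 Upper Bounds

**Proof of Theorem 5.** Put $\lambda=3(\tau+1)$. The chart of an execution from a reachable configuration is a subgraph of a chart from $s_0$, so it has a carving of width at most $\lambda$. Let $v$ be an $F$-view of size at most $j$.

**Query (R).** Let an execution from $s_0$ witness that $v$ is $N$-reachable. Let $Z$ contain all unmatched sends outside $F$, and $N$ unmatched sends on each channel of $F$. Apply Lemma 2 with $Y$ the set of all events, pass to $\rho^-$, and repeat. By (1)–(4), each new execution is still a witness. So there is a witness of length at most $\beta(dj+dN)$, and (R) is decidable.

**Query (U).** Suppose that $v$ is $N$-reachable for some $N>\beta(dj)$. In a witness, let $Z$ contain the unmatched sends outside $F$, and let $Y$ contain those of one channel $c\in F$. Then $\rho^+$ reaches the same view, with $c$ strictly longer and no channel shorter. It is again an execution of $S$, so we can repeat this for every channel of $F$, any number of times. Thus $v$ is inflatable if and only if it is $(\beta(dj)+1)$-reachable.

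**Query (E) for $\kappa=\infty$.** Take an escape $\phi\ell$ from a reachable configuration with view $v$. Let $Z$ contain its initial receives and its last event $\ell$, so that $|Z|\le dj+1$. Passing repeatedly to $\rho^-$ gives an execution of length at most $\beta(dj+1)$, made of $\ell$ and events of $\phi$. Its prefix ending in $\ell$ is an escape.

**Query (E) for general $\kappa$.** For each $c\notin F$ with $\kappa(c)$ finite, add a channel of *credits* in the opposite direction, initially holding $\max(0,\kappa(c)-|w_c|)$ of them. Precede each send on $c$ by the reception of a credit. Follow each receive on $c$, except the first $\max(0,|w_c|-\kappa(c))$, by the sending of a credit. Every escape lifts to this modified system. Conversely, erasing the credits from any of its executions that does not send on $F$ gives a $\kappa$-guarded execution of $S$.

In the carving of an escape, place each credit event next to the event it accompanies. A credit edge then links the receive of the $n$-th message of $c$ to the send of the $(n+\kappa(c))$-th. For at most $dj$ such edges, the $n$-th message was initially present. Any other credit edge crosses the boundary of a node only if the $n$-th message does, or the sender's line does between these two sends. Each original edge accounts in this way for at most $K$ credit edges, where $K$ is the sum of the finite values of $\kappa$.

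So the lifted escape has a carving of computably bounded width, and at most $dj+K+1$ initial receives. Shortening it as before gives a computable bound on the length of a shortest escape. Hence (E) is decidable, and Theorem 3 gives part (1).

**Thresholds.** The above shows that $f(j)=\beta(dj+1)+1$ is an $\infty$-modulus. Put $x_i=dj_i+2$. Then $x_0=2$ and $x_{i+1}\le3dB\,x_i^{2\nu+1}$. Therefore
$$k^*\le(3dB)^{(2\nu+2)^{d+1}}.$$
With $B=4^T$, Theorem 2 gives part (2). At bounded path-width all the carvings can be taken linear, and $B=2T$ gives part (3). ∎

### B.4 Lower Bound

**Proof of Theorem 6.** The participants are $\mathsf p_0,\dots,\mathsf p_{n+1}$ and $\mathsf e_1,\dots,\mathsf e_n$. For $j\le n$, participant $\mathsf p_j$ answers each *call* from $\mathsf p_{j+1}$ with some messages *leaf* followed by *ret*.

- $\mathsf p_0$ answers with two leaves.
- $\mathsf e_j$ echoes to $\mathsf p_j$ each *leaf* or *ret* that it receives from $\mathsf p_j$.
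- For $1\le j\le n$, $\mathsf p_j$ first calls $\mathsf p_{j-1}$ and forwards the whole answer to $\mathsf e_j$. It then reads the echoes. On each *leaf*, it calls $\mathsf p_{j-1}$ again and forwards the resulting leaves to $\mathsf p_{j+1}$. On the echoed *ret*, it sends *ret* to $\mathsf p_{j+1}$.
- $\mathsf p_{n+1}$ makes one call, reads the answer, and sends *quit*. Each $\mathsf p_j$ with $1\le j\le n$ passes *quit* to $\mathsf p_{j-1}$ and $\mathsf e_j$, and everyone stops.

These are directed CSA with one transition from each sending state. So all maximal executions have the same finite chart, and they end with all states final and all channels empty. The system is therefore $k$-MC for large $k$.

A call to $\mathsf p_j$ yields $L_j$ leaves, where $L_0=2$ and $L_j=L_{j-1}^2$. Thus $L_j=2^{2^j}$. Participant $\mathsf p_n$ sends $L_{n-1}+1$ messages to $\mathsf e_n$ before reading any echo. With capacity $k$, at most $2k+1$ of them can be in transit. If $k<L_{n-1}/2$, every maximal $k$-guarded execution therefore stops early and violates (PG).

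It remains to bound the tree-width. Schedule the events depth first, so that every message other than an echo is received immediately after it is sent. An *interval* is a set of consecutive events in this schedule. A *burst* is the interval of $O(n)$ events in which a leaf travels from $\mathsf p_0$ until its echo is sent or it reaches $\mathsf p_{n+1}$. The *span* of a call to $\mathsf p_j$ is the interval from its reception of *call* to its sending of *ret* to $\mathsf p_{j+1}$. The *exits* of this span are the $L_j$ bursts in which $\mathsf p_j$ sends to $\mathsf p_{j+1}$.

We show by induction on $j$ that the span can be split recursively in two, down to single events and bursts, so that every node:

- is a union of at most $j+9$ intervals;
- has at most one echo of $\mathsf e_1,\dots,\mathsf e_j$ crossing its boundary;
- contains a consecutive, possibly empty, set of exits.

This is clear for $j=0$. For $j\ge1$, the span consists of eight control events, the span $X_0$ of the first inner call, and consecutive blocks $Y_1,\dots,Y_{L_{j-1}}$. Block $Y_i$ consists of the span of an inner call and three further events, one of which receives the echo sent in the $i$-th exit of $X_0$.

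Split off the eight control events one at a time. Then follow the decomposition of $X_0$, adding to each node the blocks $Y_i$ for the exits that it contains. This adds at most one interval and no crossing echo. On reaching the $i$-th exit, separate it from $Y_i$. Split off the three extra events of $Y_i$, and follow the decomposition of its inner span. The three properties hold at every node.

Each end of an interval is crossed by $O(n)$ line edges and at most one message that is not an echo. So, for $j=n$, each node has $O(n^2)$ boundary edges. Splitting the bursts, and adding the $O(n)$ events outside the span, preserves this bound. Hence the tree-width is $O(n^2)$. ∎

## C Proofs for Section 5 (Exact Bounds)

### C.1 The System $S_M$

The participants are four *sources* $\mathsf h_0,\dots,\mathsf h_3$, a *machine* $\mathsf m$, a *relay* $\mathsf r$, a *witness* $\mathsf w$, a *gate* $\mathsf g$ and a *timer* $\mathsf t$. Each source has a *giver* and a *taker*. For $\mathsf h_0,\mathsf h_1,\mathsf h_2$, the giver is $\mathsf r$ and the taker is $\mathsf m$. For $\mathsf h_3$, these roles are exchanged. Sources $\mathsf h_0$ and $\mathsf h_1$ convey bits, $\mathsf h_2$ counts steps, and $\mathsf h_3$ conveys acknowledgements.

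To *drain* is to receive from $\mathsf h_0$ up to and including the message *end*, and then likewise from $\mathsf h_1$, $\mathsf h_2$ and $\mathsf h_3$.

**Sources.** A source chooses $n\ge1$ as it goes. It plays $n-1$ rounds $a$, one round $a'$, and any number of rounds $b$. In a round $a$ or $a'$, it sends that message to its giver, to $\mathsf w$ and to its taker, in this order. In a round $b$, it sends $b$ to its giver and then to its taker. It finishes by sending *end* to its giver, its taker and $\mathsf w$, and then *done* to $\mathsf g$.

**Timer.** It sends *stop* to $\mathsf r$ and to $\mathsf m$.

**Gate.** It waits for *done* from any source or *release* from $\mathsf m$. It then sends *go* to $\mathsf w$. Finally, it receives one message from each of the other four of these senders: *done* from a source, and *release* or *hold* from $\mathsf m$.

**Witness.** It receives *go* and drains.

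**Relay.** In its *active phase*, it receives from $\mathsf h_3$ up to and including $a'$, and then repeats this loop:

1. receive a bit $x$ from $\mathsf m$;
2. receive $a$ or $a'$ from $\mathsf h_x$;
3. receive $b$ from $\mathsf h_3$.

In every state of this phase, it may instead receive *stop*. It then receives from $\mathsf m$ up to and including *end*, and drains.

**Machine.** In its *active phase*, it receives from $\mathsf h_0$ up to and including $a'$, and likewise from $\mathsf h_1$. It then repeats this loop:

1. Execute the current instruction of $M$. To enqueue $x$, send $x$ to $\mathsf r$. To dequeue, receive $b$ from $\mathsf h_0$ or $\mathsf h_1$, take the index of the sender as the bit, and receive $a$ or $a'$ from $\mathsf h_3$.
2. Receive $a$ or $a'$ from $\mathsf h_2$, and leave the loop on $a'$.

If it leaves the loop in a marked state of $M$, it *succeeds*, sends *hold* to $\mathsf g$, and receives *stop*. In every receiving state of the active phase, it may instead *abort*, by receiving *stop* and sending *release* to $\mathsf g$. Aborting is its only option at a halting instruction, or after leaving the loop in an unmarked state. After succeeding or aborting, it sends *end* to $\mathsf r$ and drains.

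These are send directed CSA, and the graph of channels has no directed cycle. A configuration is *terminal* if all its states are final and all its channels are empty. For a given $k$, a source becomes *short* when it begins its round $a'$ as its $n$-th round, with $n<k$.

### C.2 Correctness

**Lemma 3.** *Let $k\in\mathbb N_{>0}\cup\{\infty\}$. Consider a $k$-guarded execution from $s_0$ in which $\mathsf m$ does not succeed, or in which some source becomes short. It can be extended by $k$-guarded steps to a terminal configuration.*

*Proof.* We skip any of the following steps that has already happened. Let $\mathsf t$ finish, and let $\mathsf r$ receive *stop*. From then on, $\mathsf r$ accepts whatever $\mathsf m$ sends. If $\mathsf m$ is still active, let it complete any current send and abort. Let $\mathsf m$ and $\mathsf r$ proceed until they start draining.

Next, we make $\mathsf g$ send *go*. If $\mathsf m$ has aborted, it has sent *release*. Otherwise $\mathsf m$ has succeeded, and some $\mathsf h_i$ is short. Since $\mathsf m$ has received $a'$ from $\mathsf h_0$, $\mathsf h_1$ and $\mathsf h_2$, these sources send nothing more to $\mathsf w$ until they have sent *end* to their giver and taker. Moreover, $\mathsf h_i$ sends only $n+1\le k$ messages to $\mathsf w$ in all. So we can run $\mathsf h_0,\dots,\mathsf h_i$ in turn until each has sent *end* to its giver and taker, with $\mathsf r$ and $\mathsf m$ reading along. Then $\mathsf h_i$ sends *end* to $\mathsf w$ and *done* to $\mathsf g$.

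Once $\mathsf w$ has received *go*, run the four sources to completion in turn, with $\mathsf r$, $\mathsf m$ and $\mathsf w$ reading along. Finally, let $\mathsf g$ collect its remaining messages. ∎

**Lemma 4.** *Let $k$ be finite. Suppose that $\mathsf m$ succeeds in a $k$-guarded execution from $s_0$ in which no source becomes short. Then $M$ performs at least $k$ steps and is in a marked state after the $k$-th.*

*Proof.* Consider the execution up to the success of $\mathsf m$. Neither $\mathsf m$ nor $\mathsf r$ has started draining. In particular, $\mathsf r$ has read nothing from $\mathsf h_2$, so $\mathsf h_2$ has begun at most $k$ rounds. Since it is not short, its round $a'$ is its $k$-th. Thus $\mathsf m$ has executed exactly $k$ instructions. It remains to show that its dequeues were correct.

If the taker of a source has received $i\ge1$ messages $b$ from it, then that source has sent at least $k+i$ messages to its giver. So the giver has received at least $i$ of them. At any moment, write:

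- $R_x$ for the number of messages that $\mathsf r$ has received from $\mathsf h_x$, for $x\in\{0,1\}$;
- $D_x$ for the number of messages $b$ that $\mathsf m$ has received from $\mathsf h_x$;
- $R'$ for the number of messages $b$ that $\mathsf r$ has received from $\mathsf h_3$;
- $D'$ for the number of messages that $\mathsf m$ has received from $\mathsf h_3$.

We have just shown that $D_x\le R_x$ and $R'\le D'$. The two loops give $R_0+R_1\le R'+1$ and $D'\le D_0+D_1$.

Just before $\mathsf m$ receives the $b$ of its $i$-th dequeue, $D_0+D_1=i-1$, and so $R_0+R_1\le i$. Just after, $D_0+D_1=i$, which forces $D_0=R_0$ and $D_1=R_1$. So at least $i$ bits have been enqueued, and the first $i$ bits dequeued contain as many zeros and ones as the first $i$ bits enqueued. As this holds for every $i$, the two sequences agree. ∎

**Lemma 5.** *If $M$ performs at least $k$ steps and is in a marked state after the $k$-th, then $S_M$ is not $k$-MC.*

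*Proof.* Let each source choose $n=k$ and play its first $k$ rounds. Let $\mathsf m$ and $\mathsf r$ reach their loops, and let $\mathsf m$ follow the run of $M$. There are at most $k$ enqueues, so none blocks. A dequeue of $x$ is performed as follows:

1. $\mathsf r$ receives $x$ from $\mathsf m$ and one message from $\mathsf h_x$;
2. $\mathsf h_x$ plays a round $b$;
3. $\mathsf m$ receives this $b$ and one message from $\mathsf h_3$;
4. $\mathsf h_3$ plays a round $b$, and $\mathsf r$ receives this $b$.

There are at most $k$ dequeues, so the messages $a$ and $a'$ do not run out. All these steps are $k$-guarded, and $\mathsf m$ succeeds.

Now $\mathsf m$ will never send *release*, and the channel from each source to $\mathsf w$ is full. A source can send *done* only after $\mathsf w$ has read from it. But $\mathsf w$ waits for *go*, which requires a *done*. So $\mathsf g$ never moves, which violates (PG). ∎

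**Lemma 6.** *The path-width of $S_M$ is bounded by a constant independent of $M$.*

*Proof.* Take any execution from $s_0$, guarded or not. Set aside the boundedly many events on *stop*, *end*, *done*, *go*, *release* and *hold*. Divide the other events into boundedly many *segments*:

- for each source, its rounds $a,a'$ form one segment and its rounds $b$ another;
- the loop of $\mathsf m$ is one segment, and so is the loop of $\mathsf r$;
- the remaining events of $\mathsf m$, $\mathsf r$ and $\mathsf w$ are divided into maximal stretches that receive from a single one of the above segments.

Join two segments if some message passes between them. The messages between two given segments all use one channel.

The resulting graph is a forest. Each segment of the third kind has one neighbour. After these are removed, each source segment is adjacent to at most one of the two loops, and the only other possible edge joins the loops.

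We can therefore order the events of the segments so that each segment keeps its order and the two ends of each message are adjacent. This follows by induction on the forest. Remove a segment with at most one neighbour, and order the rest. Insert each matched event of the removed segment next to its partner, which respects the order of that segment because channels are FIFO. Insert its other events in order, without separating any matched pair.

Any cut of this ordering is crossed by at most one line edge within each segment, at most one message, and boundedly many line edges between segments. Adding the events set aside adds boundedly many edges. This gives a linear carving of constant width. ∎

**Proof of Theorem 7.** Part (1) follows from the construction and Lemma 6.

Suppose that every configuration in $\mathit{RS}_k(S_M)$ reaches a terminal one by $k$-guarded steps. Then (ER) and (PG) hold. So does (EX): the first action of a sending participant on the way can be replaced by any of its alternatives, since they use the same channel. Thus $S_M$ is $k$-MC.

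For $k=\infty$, the success of $\mathsf m$ implies that $\mathsf h_0$ is short. So Lemma 3 applies to every execution, which gives part (2).

For finite $k$, if the condition on $M$ in part (3) fails, then Lemma 4 shows that Lemma 3 applies to every $k$-guarded execution, and $S_M$ is $k$-MC. Lemma 5 gives the converse.

Finally, queue machines simulate Turing machines. If all states are marked, then $S_M$ is $k$-MC for some $k$ exactly when the run of $M$ is finite. If only the halting states are marked, and the initial state is not halting, then $S_M$ is $k$-MC for all $k$ exactly when $M$ never reaches a halting state. Both properties of $M$ are undecidable. ∎
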